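# ON A FORMULA FOR THE APPROXIMATION BY RBF NEURAL NETWORKS WITH ARBITRARY FIXED CENTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform approximation by radial basis function (RBF) neural networks with any finite number of fixed centers. For two centers the error is known, under additional hypotheses, to be a supremum of functionals attached to closed paths. We prove that on every convex body, for every number of centers and almost every choice of them, the corresponding formula holds for all continuous functions. For arbitrary centers, a limiting form of the formula holds up to a finite dimensional space of polynomials, and this correction disappears outside an explicit algebraic hypersurface. Exceptional centers do exist: we construct ten points in the plane for which the formula is false.

2020 *Mathematics Subject Classification.* 41A30, 41A63, 39B82.

*Key words and phrases.* radial basis function, closed path, cycle, approximation error, generalized polynomial.

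## 1. Introduction

RBF neural networks go back to Broomhead and Lowe [10]. When their centers may be placed anywhere, they approximate all continuous functions under mild conditions on the activation (see, e.g., [24]). We consider networks of the form

$$\sum_{l=1}^{m} w_l\, g\left(\frac{\|x-z_l\|}{\sigma_l}-\theta_l\right),\qquad x\in\mathbb R^d,\quad d\ge 2. \tag{1.1}$$

The activation $g:\mathbb R\to\mathbb R$ is continuous and is not a polynomial. The number $m$, the weights $w_l$, the widths $\sigma_l\neq0$ and the thresholds $\theta_l$ are free.

Fix distinct points $c_1,\dots,c_k\in\mathbb R^d$, and let $\mathcal G$ be the set of networks (1.1) with all $z_l\in\{c_1,\dots,c_k\}$. This set is not universal, so one wants to know the error

$$E(f,Q)=\inf_{u\in\mathcal G}\ \max_{x\in Q}|f(x)-u(x)|$$

for a continuous function $f$ on a compact set $Q$. For $k=2$, Asgarova and Maharov [7] proved that

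$$E(f,Q)=\sup_{p\subset Q}|G_p(f)|, \tag{1.2}$$

where $G_p(f)$ is the alternating mean of $f$ along a closed path $p$. They assume that $f$ has a best approximation by sums of two radial functions, and they impose two geometric conditions on $Q$. Their proof uses the levelling process of Diliberto and Straus [11], which does not in general give the error for three or more summands (see [18]).

The purpose of this paper is to find out whether (1.2) is true for any number of centers, with closed paths replaced by their standard analogues, the cycles. The answer has three parts.

1. On every convex body, for every $k$ and almost every $(c_1,\dots,c_k)$, formula (1.2) holds for all $f\in C(Q)$ (Theorem 2.2).
2. For all centers and all connected compact sets $Q$, the cycles near $Q$ give the error of approximation by $\mathcal G$ enlarged by a finite dimensional space of polynomials. This space can be omitted whenever an explicit determinant of the centers is nonzero (Theorem 2.1).
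3. In every dimension $d\geq 2$ there are ten centers and a polynomial for which the right side of (1.2) is zero and the left side is positive (Theorem 3.1).

## 2. Formula for the approximation error

Put $\rho_j(x)=\|x-c_j\|^2$, $j=1,\dots,k$.

**Definition 2.1.** *A weighted set $p$ consists of distinct points $p_1,\dots,p_n$ and nonzero real numbers $\lambda_1,\dots,\lambda_n$ with $\sum|\lambda_l|=1$. Its defect is*

$$\delta(p)=\sum_{j=1}^k\ \sum_{t\in\mathbb R}\ \Big|\sum_{l:\ \rho_j(p_l)=t}\lambda_l\Big| .$$

*If $\delta(p)=0$, that is, if the weights cancel on every sphere about every center, then $p$ is called a cycle.*

For coordinate functions such objects are the projection cycles of Golomb [14]. They were studied for ridge functions by Braess and Pinkus [9], for general superpositions by Ismailov [18], and for distance functions by Ismayilova and Ismayilov [19]. The first formula of type (1.2) is that of Diliberto and Straus [11] for sums $\varphi(x)+\psi(y)$ on a rectangle. Golomb [14] stated it for sums of univariate functions on product sets. Marshall and O'Farrell [23] found a gap in his argument, and Ismailov [17] gave a proof. On general compact sets the formula fails already for two summands, as Havinson [15] showed. The published formulas for radial functions that we know of [6, 7] concern two centers. When $k>d$ the functions $\rho_j$ are functionally dependent, so the product structure used in [17] is not available.

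For a weighted set $p$ and a set $X\subset\mathbb R^d$ we write

$$G_p(f)=\sum_{l=1}^n\lambda_lf(p_l),\qquad S(f,X)=\sup\{|G_p(f)|:\ p\subset X\text{ is a cycle}\}.$$

An empty supremum is $0$. If $k=2$, the functional of a cycle is a convex combination of functionals of closed paths, so $S(f,Q)$ is the right side of (1.2). Let

$$\mathcal D=\Big\{\sum_{j=1}^k r_j(\rho_j):\ r_j\in C(\mathbb R)\Big\}.$$

By [22], the functions $g(wt-\theta)$ span a dense subspace of $C[a,b]$ for every interval $[a,b]$. Hence $E(f,Q)$ is also the distance from $f$ to $\mathcal D$ in $C(Q)$. Two properties of $G_p$ are immediate.

(a) If $p$ is a cycle, then $G_p\big(\sum r_j(\rho_j)\big)=0$ for arbitrary functions $r_j$, continuous or not.

(b) $|G_p(f)|\le\max_l|f(p_l)|$.

Thus $S(f,Q)\le E(f,Q)$. The difficulty in the reverse inequality is that cycles do not distinguish continuous $r_j$ from arbitrary ones.

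**Lemma 2.1.** *Let $f:X\to\mathbb R$ and $0\le M<\infty$. If $S(f,X)\le M$, then there are functions $r_j:\mathbb R\to\mathbb R$ with $|f-\sum r_j(\rho_j)|\le M$ on $X$. If, moreover, $f$ is bounded, $\varepsilon>0$, and $|G_p(f)|\le M$ for all weighted sets $p\subset X$ with $\delta(p)\le\varepsilon$, then the $r_j$ can be chosen bounded.*

*Proof.* For a finitely supported measure $\lambda$ on $X$, let $\lambda^j$ be its image under $\rho_j$. On the subspace where all $\lambda^j$ vanish, $|\lambda(f)|\le M\|\lambda\|$. By the Hahn–Banach theorem there is a function $e$ with $|e|\le M$ such that $\lambda(f-e)=0$ on this subspace. Therefore $\lambda(f-e)$ is a linear function of $(\lambda^1,\dots,\lambda^k)$ and can be written as $\sum\lambda^j(r_j)$. Taking point masses, we get $f-e=\sum r_j(\rho_j)$.

Under the additional assumption, every $\lambda$ satisfies

$$|\lambda(f)|\le M\|\lambda\|+\varepsilon^{-1}\sup|f|\sum_j\|\lambda^j\|.$$

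Extend the functional $(\lambda,\lambda^1,\dots,\lambda^k)\mapsto\lambda(f)$, with this bound, to all $(k+1)$-tuples of finitely supported measures. The extension is given by functions $e,r_1,\dots,r_k$ with $|e|\le M$ and $|r_j|\le\varepsilon^{-1}\sup|f|$. Again $f-e=\sum r_j(\rho_j)$. ∎

Bounded summands, even nonmeasurable ones, can be replaced by continuous ones. We use an invariant integral in the manner of Banach [8].

**Lemma 2.2.** *Let $U$ be open and $f\in C(U)$. Suppose that each $b_j(\rho_j)$ is locally bounded on $U$ and that $|f-\sum b_j(\rho_j)|\le M$ on $U$. Then $E(f,K)\le M$ for every compact $K\subset U$.*

*Proof.* Let the closed $\varepsilon$-neighborhood $K'$ of $K$ lie in $U$. Setting $b_j=0$ outside $\rho_j(K')$, we make $b_j$ bounded and keep the inequality on $K'$.

The abelian group $\mathbb R^d$ has a translation invariant mean on all bounded functions. For a bounded function $\varphi$ with bounded support, let $\mathcal I(\varphi)$ be the mean of $\sum_{n\in\mathbb Z^d}\varphi(\cdot+n)$. The functional $\mathcal I$ is linear, positive and translation invariant, and it equals $1$ on the indicator of $[0,1)^d$. Hence there is a continuous $\psi\ge0$, supported in the $\varepsilon$-ball about $0$, with $\mathcal I(\psi)=1$. The functions

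$$B_j(x)=\mathcal I_y\big[\psi(y)\,b_j(\|x+y\|^2)\big]=\mathcal I_y\big[\psi(y-x)\,b_j(\|y\|^2)\big]$$

are continuous, by the second expression. For an orthogonal matrix $O$ and $x\in K$,

$$\sum_jB_j(O(x-c_j))=\mathcal I_y\Big[\psi(y)\sum_jb_j\big(\rho_j(x+O^{-1}y)\big)\Big].$$

This differs from $f(x)$ by at most $M+\sup_{\|y\|\le\varepsilon}|f(x+y)-f(x)|$. The Haar average of the left side over $O$ belongs to $\mathcal D$. Let $\varepsilon\to0$. ∎

The next three lemmas deal with unbounded summands. A *generalized polynomial* is a finite sum of functions $A(x,\dots,x)$, where $A$ is symmetric and additive in each argument. Constants are included. A generalized polynomial on $\mathbb R^d$ that is bounded on a nonempty open set is an ordinary polynomial [21, Chapter 15].

Write $\Delta_hr(s)=r(s+h)-r(s)$. We need a local form of the theorem of Albert and Baker [2]. Its proof combines the theorem of Hyers [16] with an extension device of Skof [25].

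**Lemma 2.3.** *If $\Delta_{h_1}\cdots\Delta_{h_n}r(s)$ is bounded for $(s,h_1,\dots,h_n)$ near $(s_0,0,\dots,0)$, then $r-q$ is bounded near $s_0$ for some generalized polynomial $q$.*

*Proof.* This is clear for $n\le1$. Let $n=m+1\ge2$, and fix a small $\eta>0$.

Suppose that a function $\varphi$ on $[0,\eta]$ has Cauchy differences $\varphi(h+h')-\varphi(h)-\varphi(h')$ bounded by $K$. Put $\tilde\varphi(l\eta+h)=l\varphi(\eta)+\varphi(h)$ for $l\in\mathbb Z$, $0\le h<\eta$. The Cauchy differences of $\tilde\varphi$ are bounded by $2K$ on $\mathbb R$. By Hyers' theorem, $H\varphi(h)=\lim_{l\to\infty} 2^{-l}\tilde\varphi(2^lh)$ is additive and $|H\varphi-\varphi|\le2K$ on $[0,\eta]$. The operator $H$ is linear, and $|H\varphi|\le7\sup|\varphi|$ on $[0,\eta]$. So applying $H$ in one variable preserves both additivity and boundedness of Cauchy differences in the other variables.

The symmetric function $B(h_1,\dots,h_m)=\Delta_{h_1}\cdots\Delta_{h_m}r(s_0)$ has bounded Cauchy differences in each variable. Apply $H$ in each variable in turn and symmetrize. This gives a symmetric $m$-additive $A$ such that $B-A$ is bounded on $[0,\eta]^m$. For $r_1(s)=r(s)-A(s,\dots,s)/m!$ we have

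$$\Delta_{h_1}\cdots\Delta_{h_m}r_1(s)=(B-A)(h_1,\dots,h_m)+\Delta_{s-s_0}\Delta_{h_1}\cdots\Delta_{h_m}r(s_0).$$

This is bounded for $s$ near $s_0$ and small $h_l\ge0$. Negative steps are covered by the identity $\Delta_{-h}r_1(s)=-\Delta_hr_1(s-h)$. Induction completes the proof. ∎

Let $\Lambda$ be the additive group of germs at $\tau=0$ of complex valued real analytic functions $h(\tau)$ with $h(0)=0$. Let $\Lambda_0$ consist of the real valued ones. The group ring $\mathbb Q[\Lambda]$ consists of the finite sums $\sum n_h[h]$, with $[h][h']=[h+h']$. It has no zero divisors, since $\Lambda$ is torsion free. A *rotation* is a real analytic germ $w(\tau)$ with $|w|\equiv1$. It acts on $\mathbb Q[\Lambda]$ by $[h]\mapsto[wh]$.

Rotation invariant systems of difference equations also occur in the solution of the discrete Pompeiu problem by Kiss and Laczkovich [20]. Like them, we use rational rotations and finite colorings of the circle, although the conclusion we need is different.

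**Lemma 2.4.** *Every nonzero rotation invariant ideal $I\subset\mathbb Q[\Lambda]$ contains a nonzero element of $\mathbb Q[\Lambda_0]$.*

*Proof.* Suppose not, and take $0\ne\nu=\sum n_h[h]\in I$. It is not invertible, so it has at least two terms. Let $h_1,\dots,h_n$ be the nonzero differences of the germs occurring in $\nu$. After a constant rotation of $\nu$, chosen outside a countable set, the germs $t_l=-\operatorname{Re}h_l/\operatorname{Im}h_l$ are analytic and the numbers $t_l(0)$ are transcendental. Note that $(t_l+i)h_l\in\Lambda_0\setminus\{0\}$.

*Step 1.* There is a prime ideal $\mathfrak p\supset I$ disjoint from the multiplicative set $\mathbb Q[\Lambda_0]\setminus\{0\}$. The fraction field $\mathbb K$ of $\mathbb Q[\Lambda]/\mathfrak p$ contains that of $\mathbb Q[\Lambda_0]$. Order $\Lambda_0$ by the sign for small $\tau>0$. Assigning to an element of $\mathbb Q[\Lambda_0]$ the least germ occurring in it defines a valuation. By Chevalley's theorem [12, Section 3.1], it extends to a valuation $\operatorname{val}$ of $\mathbb K$ with values in a larger ordered group. The set

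$$Z=\{h\in\Lambda:\ \operatorname{val}[h]=0\}$$

is a $\mathbb Q$-subspace, and $Z\cap\Lambda_0=\{0\}$.

For every rotation $w$ we have $\sum n_h[wh]=0$ in $\mathbb K$. Two terms of this sum must have equal valuations, so $wh_l\in Z$ for some $l$. Apply this to the rotations $\zeta w$, where $\zeta$ runs over $n+1$ elements of $\mathbb Q(i)$ of modulus one that are pairwise independent over $\mathbb Q$. Two of them give the same $l$, and then

$$\mathbb Q(i)\,wh_l\subset Z. \tag{2.1}$$

Color each rotation $w$ with an index $l$ satisfying (2.1).

*Step 2.* Let $t$ be one of the germs $t_l$, and let $R\geq1$ be an integer. We construct a finite set $W$ of rotations with the following property: for every coloring of $W$ with $R$ colors, the $\mathbb Q(i)$-span of some color class contains both $\beta$ and $\beta(t+i)$, where $\beta$ is a nonzero real germ.

Take an integer $m>4\log_2R$, and put

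$$P_\epsilon(T)=\prod_{a=1}^m(T+i\epsilon_aa)\quad(\epsilon\in\{\pm1\}^m),\qquad \gamma=\prod_{a=1}^m(t^2+a^2)^{1/2},\qquad W=\{P_\epsilon(t)/\gamma\}.$$

A family of the polynomials $P_\epsilon$ that has rank $r$ has at most $2^{r-1}$ members. Indeed, if it has two or more members, split it according to a sign $\epsilon_a$ that is not constant on it. Each part vanishes at one of the points $\pm ia$, where the other part does not. So both parts have rank less than $r$, and induction applies.

The largest color class has at least $2^m/R$ members. The $\mathbb Q(i)$-span $V$ of its polynomials therefore has codimension at most $\log_2R$ among the polynomials of degree at most $m$. For $\pi\in\mathbb Q[T]$ of degree less than $m$, the conditions $\pi\in V$ and $(T+i)\pi\in V$ amount to at most $4\log_2R<m$ rational linear equations. They have a solution $\pi\ne0$. Put $\beta=\pi(t)/\gamma$, which is nonzero because $t(0)$ is transcendental.

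*Step 3.* Choose $W_1,\dots,W_n$ successively, where $W_l$ is given by Step 2 for $t=t_l$ and $R=n^{|W_1|\cdots|W_{l-1}|}$. Classify the elements $w_n\in W_n$ by the list of the colors of all products $w_1\cdots w_{n-1}w_n$ with $w_l\in W_l$, and keep the class $W_n'$ supplied by Step 2. The color of a product no longer depends on its last factor. Repeat this for $W_{n-1},\dots,W_1$. At the end, all products in $W_1'\cdots W_n'$ have the same color $l$. By (2.1), $Z$ contains $\beta_1\cdots\beta_n(t_l+i)h_l$. This is a nonzero element of $\Lambda_0$, a contradiction. ∎

**Lemma 2.5.** *Let $U\subset\mathbb R^d$ be open and connected, and let $r_j:\mathbb R\to\mathbb R$ be arbitrary functions such that $F=\sum r_j(\rho_j)$ is locally bounded on $U$. Then $r_j=q_j+b_j$, where each $q_j$ is a generalized polynomial, each $b_j(\rho_j)$ is locally bounded on $U$, and $\sum q_j(\rho_j)$ is an ordinary polynomial.*

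*Proof.* Fix $x_0\in U\setminus\{c_1\}$. We first show that $r_1$ satisfies the hypothesis of Lemma 2.3 at $s_0=\rho_1(x_0)$.

Choose a two-dimensional plane through $x_0$ on which the centers have distinct orthogonal projections, that of $c_1$ being different from $x_0$. On this plane, $\rho_j$ is the squared distance to the projection of $c_j$ plus a constant. So for this part we may assume that the space is $\mathbb C$ and that $c_1=0$.

For $\nu=\sum n_h[h]\in\mathbb Q[\Lambda]$ and a function $\Phi$ on $\mathbb C$, put $\nu_\tau\Phi(z)=\sum n_h\Phi(z+h(\tau))$. Write $R_j=r_j(\rho_j)$. Let $I(z)$ be the set of those $\nu$ for which $z$ has a neighborhood, independent of $\tau$, on which $\nu_\tau R_1$ is bounded for each sufficiently small $\tau$. Since the germs in $\Lambda$ vanish at $0$, this set is an ideal. Since $R_1$ is radial, a rotation $w$ maps $I(z)$ into $I(w(0)z)$.

For $l=1,\dots,k$ we have

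$$F(e^{-il\tau}z)=\sum_{j=1}^kR_j(z+h_{lj}(\tau)),\qquad h_{lj}(\tau)=(1-e^{il\tau})c_j .$$

Let $\nu=\det\big([h_{lj}]\big)$. By Cramer's rule, $\nu_\tau R_1$ is a linear combination of small translates of the left sides. Hence $\nu\in I(z)$ for all $z\in U$. The centers are distinct and the functions $1-e^{il\tau}$ are linearly independent, so the $k!$ terms of the determinant involve different germs. Thus $\nu\neq0$. By compactness, a product of finitely many constant rotations of $\nu$ lies in

$$I=\bigcap_{|z|=|x_0|}I(z).$$

So $I$ is a nonzero rotation invariant ideal. By Lemma 2.4 it contains a nonzero element of $\mathbb Q[\Lambda_0]$. After multiplication by some $[h]$, the germ $0$ occurs in this element.

Fix a small $\tau\ne0$. We obtain distinct real numbers $y_0=0,y_1,\dots,y_n$ and nonzero coefficients $n_a$ such that $\sum n_ar_1(|z+y_a|^2)$ is bounded near $z=i|x_0|$. Near this point, $s=|z|^2$ and $u=\operatorname{Re}z$ are local coordinates, and the sum equals

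$$\sum_{a=0}^nn_a\,r_1(s+2y_au+y_a^2).$$

For $a\geq1$, a difference with step $(h_a,-h_a/(2y_a))$ in $(s,u)$ removes the $a$-th term. This is the usual elimination for ridge functions (see, e.g., [4]). After $n$ such differences only $n_0\Delta_{h_1}\cdots\Delta_{h_n}r_1(s)$ remains, and it is bounded near $(s_0,0,\dots,0)$, as required.

Return to $\mathbb R^d$. The same argument applies to each $j$. By Lemma 2.3, near every point of the interval $\rho_j(U\setminus\{c_j\})$ the function $r_j$ is a generalized polynomial plus a bounded function. The generalized polynomial is unique modulo ordinary polynomials, so its class is locally constant, and therefore constant. Let $q_j$ represent this class, and put $b_j=r_j-q_j$. Then $b_j(\rho_j)$ is locally bounded on $U\setminus\{c_j\}$. The generalized polynomial $P=\sum q_j(\rho_j)$ is bounded on some open set, so it is an ordinary polynomial. Finally, if $c_j\in U$, then $b_j(\rho_j)=F-P-\sum_{l\ne j}b_l(\rho_l)$ is also bounded near $c_j$. ∎

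It remains to study the space $\mathcal W$ of ordinary polynomials that can be written as $\sum q_j(\rho_j)$ with generalized polynomials $q_j$. Let $\mathcal H_n$ be the space of harmonic polynomials of degree at most $n$.

**Definition 2.2.** *The centers are in general position if, for every $n$, the map $\mathcal H_n\to\mathbb R^k$, $h\mapsto(h(c_1),\dots,h(c_k))$, is injective or surjective.*

Let $h_1,h_2,\dots$ be a homogeneous basis of the harmonic polynomials, ordered by degree. The centers are in general position whenever

$$\det\big(h_l(c_j)\big)_{l,j=1}^k\ne0. \tag{2.2}$$

Since the $h_l$ are linearly independent, this determinant is a nonzero polynomial in the centers.

For arbitrary centers, let $N$ be the least positive integer for which $\mathcal H_N\to\mathbb R^k$ is surjective. To see that it exists, project the centers injectively to a plane and take real parts of complex interpolation polynomials. Let $\mathcal V_n$ be the span of the products $\|x\|^{2a}h(x)$, where $h$ is homogeneous and harmonic and $a+\deg h\le n$. Put

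$$\mathcal W_0=\mathcal W\cap\mathcal V_{N-1}.$$

This is a finite dimensional space that depends only on the centers.

**Lemma 2.6.** *For all centers, $\mathcal W\subset\mathcal D+\mathcal W_0$. For centers in general position, $\mathcal W\subset\mathcal D$.*

*Proof. Step 1.* Extend the scalar product bilinearly to $\mathbb C^d$. Let $\mathcal E$ be the set of vectors $e=(\xi+i\eta)/2$, where $\xi,\eta\in\mathbb Q^d$ are orthonormal. The powers $(e\cdot x)^m$, $e\in\mathcal E$, span the complex homogeneous harmonic polynomials of degree $m$. Equivalently, no nonzero such polynomial vanishes on $\mathcal E$. These facts are classical when all orthonormal pairs are allowed, and the rational pairs are dense among them.

For $x=ue+v\bar e$ with $u,v\in\mathbb C$ we have $x\cdot x=uv$. Hence

$$\ell_j(x):=\rho_j(x)-\|c_j\|^2=uv+\alpha_ju+\bar\alpha_jv,\qquad\alpha_j=-2e\cdot c_j. \tag{2.3}$$

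Expand a nonzero polynomial as $P=\sum\|x\|^{2a}h_{a,m}$, with $h_{a,m}$ harmonic and homogeneous of degree $m$. If $n$ is the largest value of $a+m$ that occurs, then $P(ue+v\bar e)$ has degree at most $n$ in $u$, and its coefficient of $u^nv^a$ is $h_{a,n-a}(e)$. Consequently, for every $n$,

$$P\in\mathcal V_n\iff\deg_uP(ue+v\bar e)\le n\ \text{ for all }e\in\mathcal E. \tag{2.4}$$

*Step 2.* The commutative ring $\mathcal R_n=\mathbb C\otimes_{\mathbb Q}\dots\otimes_{\mathbb Q}\mathbb C$, with $n$ factors, acts on $n$-additive forms $A:\mathbb C^n\to\mathbb C$ by

$$(t_1\otimes\dots\otimes t_n)A(u_1,\dots,u_n)=A(t_1u_1,\dots,t_nu_n).$$

Let $\phi\mapsto\langle\phi\rangle$ be the homomorphism $\mathcal R_n\to\mathbb C$ that multiplies the factors. On the form $u_1\cdots u_n$, an element $\phi$ acts as the scalar $\langle\phi\rangle$.

Call $A$ *tame* if $\phi A=\kappa\,u_1\cdots u_n$ for some $\kappa\in\mathbb C$ and some $\phi$ with $\langle\phi\rangle=1$. Taking products of such elements $\phi$, we see that $\kappa=\kappa(A)$ is well defined, that the tame forms make up an $\mathcal R_n$-invariant vector space, and that $\kappa$ is linear. We need three further properties.

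(i) *If $\psi A$ is tame and $\langle\psi\rangle\ne0$, then $A$ is tame.* This follows from the definition after multiplying $\psi$ by $\langle\psi\rangle^{-1}\otimes1\otimes\dots\otimes1$.

(ii) *Divide some variables into $n$ nonempty groups, and substitute for each argument of a tame form $A$ a constant times the product of the corresponding group. The resulting form is tame, and its $\kappa$ is a multiple of $\kappa(A)$.* Indeed, let $\phi$ act on one variable from each group.

(iii) *Let $\Phi(u_1,\dots,u_n,v_1,\dots,v_a)=\sum_\pi\Phi_\pi$ be tame, where $\pi$ runs over the injections $\{1,\dots,a\}\to\{1,\dots,n\}$ and the form $\Phi_\pi$ depends on $u_{\pi(l)}$ and $v_l$ only through their product, for each $l$. Then $\Phi(u_1,\dots,u_n,1,\dots,1)$ is tame.*

To prove (iii), subtract a multiple of the product of all the variables from one $\Phi_\pi$, so that $\phi\Phi=0$ with $\langle\phi\rangle=1$. Obtain $\phi_\pi$ from $\phi$ by moving, for each $l$, the tensor factor acting on $v_l$ into the factor acting on $u_{\pi(l)}$. Then $\langle\phi_\pi\rangle=1$ and $(\phi_\pi-\phi)\Phi_\pi=0$. Therefore

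$$\Big(\prod_\pi\phi_\pi\Big)\Phi=\Big(\prod_\pi(\phi_\pi-\phi)\Big)\Phi=0 .$$

The element on the left acts only on $u_1,\dots,u_n$, so we may put all $v_l=1$.

*Step 3.* Let $P\in\mathcal W$. Write

$$P=\text{const}+\sum_{j=1}^k\sum_{m\ge1}A_{j,m}(\ell_j,\dots,\ell_j), \tag{2.5}$$

where the sum is finite and the $A_{j,m}$ are symmetric and $m$-additive. Extend the $A_{j,m}$ to $\mathbb Q(i)$-multilinear forms on $\mathbb C^m$. Then (2.5) holds on $\mathbb C^d$: at $x+ty$, with $x,y$ real and $t\in\mathbb Q(i)$, both sides are polynomials in $t$, and they agree for rational $t$.

We prove by descending induction that $A_{j,n}$ is tame for all $n\ge N$. Assume this for the orders greater than $n$. Substitute (2.3) into (2.5), put $u=\sum_{l=1}^n s_lu_l$ and $v=\sum_{l=1}^a t_lv_l$ with rational $s_l,t_l$, and compare the coefficients of $s_1\cdots s_nt_1\cdots t_a$. On the left we obtain

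$$n!\,a!\,P_{n,a}\,u_1\cdots u_nv_1\cdots v_a,$$

where $P_{n,a}$ is the coefficient of $u^nv^a$ in $P(ue+v\bar e)$. On the right we obtain a sum of forms $A_{j,m}$ with arguments $u_lv_{l'}$, $\alpha_ju_l$ or $\bar\alpha_jv_{l'}$, each variable being used exactly once. In particular, only orders $m\ge n$ occur.

The terms with $m>n$ are tame by (ii). Hence the sum of the terms with $m=n$ is tame. For $0\le a\le n$ this sum is

$$n!\sum_\pi\sum_jA_{j,n}(\gamma_1u_1,\dots,\gamma_nu_n),$$

where $\gamma_{\pi(l)}=v_l$ and the remaining $\gamma$'s equal $\alpha_j$. By (iii), it remains tame when all $v_l=1$. After division by a positive integer, this gives a tame form $\sum_j\phi_jA_{j,n}$ with $\phi_j\in\mathcal R_n$ and $\langle\phi_j\rangle=\alpha_j^{\,n-a}$.

Since $n\ge N$, the vectors $(\alpha_j^{\,n-a})_{j=1}^k$, for $e\in\mathcal E$ and $0\le a\le n$, span $\mathbb C^k$. Choose $k$ independent ones. The determinant $\psi\in\mathcal R_n$ of the corresponding rows $(\phi_j)$ has $\langle\psi\rangle\ne0$, and each $\psi A_{j,n}$ is tame by Cramer's rule. By (i), the induction is complete.

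Now subtract $\sum_j\sum_{m\ge N}\kappa(A_{j,m})\ell_j^m$ from $P$. The difference $P'$ has a representation (2.5) in which all forms of order at least $N$ are tame with $\kappa=0$. Apply $\kappa$ to the same comparison of coefficients, now with any $a\geq0$. By (ii), $P'_{n,a}=0$ for all $n\ge N$. By (2.4), $P'$ lies in the complexification of $\mathcal V_{N-1}$. Taking real parts, we get $P\in\mathcal D+\mathcal W_0$.

*Step 4.* Let the centers be in general position, and let $1\le n<N$. Then $\mathcal H_n\to\mathbb R^k$ is injective. By (2.3) and (2.4), $\ell_j^n\in\mathcal V_n$, and its coefficient of $u^n$ is $(v-2e\cdot c_j)^n$. The polynomials $(v-2e\cdot x)^n$ span the complexification of $\mathcal H_n$. So the matrix of these coefficients, with rows $j$ and columns $(e,v)$, has rank $\dim\mathcal H_n=\dim(\mathcal V_n/\mathcal V_{n-1})$. Thus the $\ell_j^n$ span $\mathcal V_n$ modulo $\mathcal V_{n-1}$. Since $\mathcal V_0$ consists of the constants, $\mathcal V_{N-1}\subset\mathcal D$. ∎

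We can now compute the error. Let $Q_\varepsilon$ be the open $\varepsilon$-neighborhood of $Q$, and extend $f\in C(Q)$ continuously to $\mathbb R^d$ in any way.

**Theorem 2.1.** *Let $c_1,\dots,c_k\in\mathbb R^d$ be any distinct centers, let $Q$ be compact, and let $f\in C(Q)$.*

*1) Without further assumptions,*

$$E(f,Q)=\lim_{\varepsilon\to0}\ \sup\{|G_p(f)|:\ p\subset Q_\varepsilon,\ \delta(p)\le\varepsilon\}.$$

*2) If $Q$ is connected, then*

$$\lim_{\varepsilon\to0}S(f,Q_\varepsilon)=\min_{P\in\mathcal W_0}E(f-P,Q).$$

*3) If $Q$ is connected and the centers are in general position, in particular if (2.2) holds, then*

$$E(f,Q)=\lim_{\varepsilon\to0}S(f,Q_\varepsilon).$$

*Proof.* The limits exist by monotonicity. The minimum is attained because $\mathcal W_0$ is finite dimensional.

By Lemmas 2.1 and 2.2, each supremum in 1) is at least $E(f,Q)$. For any $r=\sum r_j(\rho_j)\in\mathcal D$, it is at most

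$$\sup_{Q_\varepsilon}|f-r|+\varepsilon\max_j\sup_{Q_\varepsilon}|r_j(\rho_j)|.$$

Letting $\varepsilon\to0$ and then minimizing over $r$, we obtain 1).

By (a) and (b), $S(f,Q_\varepsilon)\le\sup_{Q_\varepsilon}|f-P-r|$ for all $P\in\mathcal W_0$ and $r\in\mathcal D$. This gives the inequality "$\le$" in 2). Conversely, let $U$ be a bounded connected open set, and put $M=S(f,U)$. By Lemmas 2.1 and 2.5,

$$\Big|f-P-\sum_j b_j(\rho_j)\Big|\le M\quad\text{on }U,$$

where $P\in\mathcal W$ and the $b_j(\rho_j)$ are locally bounded. Lemmas 2.2 and 2.6 now give

$$\min_{P\in\mathcal W_0}E(f-P,K)\le S(f,U)\qquad\text{for every compact }K\subset U. \tag{2.6}$$

Taking $U=Q_\varepsilon$ and $K=Q$, we obtain 2). In general position $\mathcal W_0\subset\mathcal D$, and 3) follows. ∎

On a convex body, the passage to the limit is unnecessary for almost all centers.

**Theorem 2.2.** *Let $Q\subset\mathbb R^d$ be a convex body or, more generally, a translate of a compact set satisfying $tQ\subset\operatorname{int}Q$ for $0\le t<1$. Let $k\ge1$. Then for almost every $(c_1,\dots,c_k)\in\mathbb R^{dk}$ the formula*

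$$E(f,Q)=\sup_{p\subset Q}|G_p(f)|,$$

*with the supremum over all cycles in $Q$, holds for every $f\in C(Q)$ and every continuous nonpolynomial activation function.*

*Proof.* We may assume that $tQ\subset\operatorname{int}Q$ for $0\le t<1$. Then $\operatorname{int}Q$ is connected. Write $E_C$ for the error with the centers $C\in\mathbb R^{dk}$. If $C$ satisfies (2.2), which is true almost everywhere, then (2.6) and Lemma 2.6 give

$$\sup_{0<t<1}E_C(f,tQ)\le S(f,\operatorname{int}Q)\le S(f,Q)\le E_C(f,Q).$$

Let $\mathcal N$ be the set of those $C$ for which the first term is smaller than the last for some $f$. It suffices to show that $\mathcal N$ has measure zero.

Both terms are Lipschitz in $f\in C(Q)$, so only polynomials $f$ with rational coefficients need be considered. As an infimum of continuous functions of $C$, the error $E_C(f,tQ)$ is upper semicontinuous in $C$. It is also nondecreasing in $t$. Hence $\mathcal N$ is a Borel set.

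For $s>0$ we have $E_{C/s}(f,tQ)=E_C(f(\cdot/s),stQ)$. Thus, if $C/s\in\mathcal N$, then for some rational polynomial $f$ the monotone function $t\mapsto E_C(f,tQ)$ jumps at $s$. For fixed $C$ there are only countably many such $s$. So $\mathcal N$ meets every ray from the origin in a countable set, and integration in polar coordinates shows that it is null. ∎

**Remark 2.1.** By Lemma 2.1, $S(f,Q)$ is the supremum of $E(f,F)$ over the finite sets $F\subset Q$. Theorem 2.2 therefore says that finite samples determine the error on the whole body. We do not know whether (2.2) alone implies the conclusion of Theorem 2.2. The next section shows that some centers must be excluded.

## 3. Centers for which the formula fails

A *derivation* is an additive map $D:\mathbb R\to\mathbb R$ with $D(st)=sDt+tDs$. Its values on algebraically independent numbers can be prescribed arbitrarily [3, Lemma 2.1]. Aliev [3] used the square of a derivation to write a polynomial on $\mathbb R^3$ as a sum of seven discontinuous ridge functions that cannot be replaced by smooth ones. We use the same device. For radial functions in the plane there is an additional obstacle. The quantities $\|x\|^2,x_1,x_2$ are dependent, so a polynomial in them may belong to $\mathcal D$ without being a sum of ridge polynomials in three independent variables. Our centers are chosen to exclude this.

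Let $d=2$ and $z=x_1+ix_2$. For a polynomial $u$ with homogeneous components $u^{(m)}$, put

$$Tu=|z|^2\Big(\tfrac34u^{(0)}+\tfrac14u^{(1)}+\tfrac1{12}u^{(2)}\Big),\qquad\Pi=\{(u,v):\ u\in\mathcal H_3,\ v-Tu\in\mathcal H_4\}.$$

The space $\Pi$ has dimension $7+9=16$. It contains the pair $(\operatorname{Im}z^3,\ 1+10\operatorname{Re}z^2-8\operatorname{Re}z^4)$. On the three lines $z=re^{2\pi il/3}$, $r\in\mathbb R$, the second polynomial equals $1+10r^2-8r^4$ once and $1-5r^2+4r^4$ twice. So this cubic and this quartic meet transversally in twelve finite complex points, exactly ten of which are real.

Fix a nearby pair $(u,v)\in\Pi$ with the same property whose coordinates in a rational basis of $\Pi$ are algebraically independent over $\mathbb Q$. **The centers $c_1,\dots,c_{10}$ are the real common zeros of $u$ and $v$.** The other two common zeros, $c_{11}$ and $c_{12}$, are complex conjugate.

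By algebraic independence, a homogeneous linear system whose coefficients are rational polynomials on $\Pi$ has its smallest solution space at $(u,v)$. We shall compare with the pair

$$u^*=z^3+\bar z^3+1,\qquad v^*=Tu^*=\tfrac34z\bar z.$$

Recall that a polynomial is harmonic exactly when it has no monomials divisible by $z\bar z$. The projective cubic $\Gamma=\{u=0\}$ is smooth, because $\{u^*=0\}$ is. When convenient, we regard $u$ and $v$ as forms of degrees $3$ and $4$ in $(t,x_1,x_2)$. We put $a_j=(1,c_j)$ and write $u(\cdot,\cdot,\cdot)$ for the symmetric trilinear form of $u$.

By Max Noether's theorem [13, Chapter 5], a polynomial of degree at most $m$ that vanishes at all twelve points has the form $qu+lv$ with $\deg q\le m-3$ and $\deg l\le m-4$. The *rank* of a space of polynomials on a set is the dimension of its restriction to that set.

**Lemma 3.1.** *Let $\mathbb F$ be the field generated by the coefficients of $u$ and $v$.*

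*1) If a space spanned by polynomials over $\mathbb F$ has rank $r$ on the twelve points, then it has rank $\min(r,10)$ on the centers.*

*2) $\mathcal H_5$ has rank $10$ on the centers, and its only elements vanishing there are the constant multiples of $u$.*

*3) The line through $c_{11}$ and $c_{12}$ meets $\Gamma$ in a third point $b$, which is real, is not among the twelve points, and is not a flex.*

*Proof.* For every smooth cubic $u\in\mathcal H_3$, the quartics spanned by $Tu$ and $\mathcal H_4$ have no base points and map the cubic birationally onto its image, since over $\mathbb C$ they include $1,z,\bar z,z^4,\bar z^4$. The monodromy group of a general hyperplane section of an irreducible complex projective curve is the full symmetric group [5, Chapter III, §1]. Hence the twelve points have monodromy group $S_{12}$ over the complexification of $\Pi$, and so their Galois group over $\mathbb F$ is $S_{12}$. In particular, if some $r$ of them impose independent conditions on a space defined over $\mathbb F$, then any $r$ of them do. This proves 1).

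Consider the condition that $qu+lv$ be harmonic, where $\deg q\le2$ and $\deg l\le1$. At $(u^*,v^*)$, the monomials $z\bar z^3$, $z^3\bar z$, $z^2\bar z^3$, $z^3\bar z^2$, $z^4\bar z$ show that $q$ is constant, and then $l=0$. So the same is true at $(u,v)$. Since $\dim\mathcal H_5=11$, assertion 2) follows from Noether's theorem and 1).

If three of the twelve points were collinear, then by symmetry all would be, which is impossible. So the lines from $c_{12}$ to the other eleven points are distinct, and so are their third intersections with $\Gamma$. If one of these were a flex or equal to $c_{12}$, then by symmetry all eleven would be. This is impossible, as $\Gamma$ has nine flexes. In the same way $b\ne c_{11}$. The point $b$ is real because $c_{11}$ and $c_{12}$ are conjugate. ∎

Agranovsky and Quinto [1] showed that every finite set of centers admits a nonzero compactly supported function orthogonal to $\mathcal D$. We also use Bessel expansions to construct such a function, but we have to prescribe some of its moments. Put

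$$X(x)=(\|x\|^2,-2x_1,-2x_2),\qquad\text{so that}\qquad a_j\cdot X=\rho_j-\|c_j\|^2 .$$

**Lemma 3.2.** *There is a real function $\mu\in C_c^\infty(\mathbb R^2)$, orthogonal to $\mathcal D$, such that*

$$\int(a\cdot X)(a'\cdot X)(a''\cdot X)\,\mu\,dx=u(a,a',a'')\qquad\text{for all }a,a',a''\in\mathbb R^3.$$

*Proof.* Let $B_m(s)=\sum_{n\ge0}\frac{m!\,s^n}{n!\,(n+m)!}$. For a compactly supported distribution $\mu$ and $c\in\mathbb R^2=\mathbb C$, define

$$\hat\mu(c,s)=\big\langle\mu,B_0(s|z-c|^2)\big\rangle=\sum_{n\ge0}\frac{s^n}{n!^2}\big\langle\mu,|z-c|^{2n}\big\rangle. \tag{3.1}$$

Let $\mathcal A$ be the algebra of entire functions $\varphi(s)$ such that $\varphi(-\zeta^2)$ has exponential type and grows at most polynomially for real $\zeta$. It contains the polynomials and the normalized Bessel functions $B_m(s|c|^2)$. If $\varphi\in\mathcal A$ and $\varphi(0)=0$, then $\varphi/s\in\mathcal A$. For a harmonic polynomial $h$, put

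$$h^\sharp(c,s)=\sum_mh^{(m)}(c)B_m(s|c|^2).$$

By the Paley–Wiener–Schwartz theorem, for each $\varphi\in\mathcal A$ the function $\varphi(s)B_0(s|c|^2)$ is the transform (3.1) of a radial distribution. The transform commutes with differentiation, and

$$\partial_{\bar c}^mB_0(s|c|^2)=s^mc^mB_m(s|c|^2)/m!,$$

with a similar formula for $\partial_c^m$. Hence $\varphi(s)s^mh^\sharp$ is a transform whenever $\varphi\in\mathcal A$ and $h\in\mathcal H_m$.

Since $B_m(s)=1+s/(m+1)+\cdots$, the definition of $T$ gives

$$\Psi:=u^\sharp+s\,(v-Tu)^\sharp=u+s\big(v+\tfrac14|c|^2u\big)+O(s^2).$$

So $\Psi(c_j,\cdot)\in s^2\mathcal A$ for $j\le10$. By Lemma 3.1 there are $h_1,\dots,h_{10}\in\mathcal H_5$ such that $(h_l(c_j))$ is the identity matrix. Then $\varphi_0=\det(h_l^\sharp(c_j,\cdot))$ belongs to $\mathcal A$, and $\varphi_0(0)=1$. By Cramer's rule there are $\varphi_l\in\mathcal A$ such that

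$$s^3\varphi_0\Psi+s^5\sum_{l=1}^{10}\varphi_lh_l^\sharp$$

vanishes identically in $s$ at every center. This function is a transform, and it equals $s^3u(c)+O(s^4)$. Convolving the corresponding distribution with a smooth, radial, compactly supported function of integral $1$ preserves both properties. Take the real part of the result and divide it by $36$. By (3.1), the function $\mu$ so obtained satisfies

$$\int\rho_j^n\,\mu=0\quad(n\ge0),\qquad\int|z-c|^{2n}\mu=0\quad(n\le2),\qquad\int|z-c|^6\mu=u(c).$$

The first relations and the Weierstrass theorem show that $\mu$ is orthogonal to $\mathcal D$. The others give $\int(a\cdot X)^3\mu=u(a)$ for $a=(1,c)$, and hence for all $a$. It remains to polarize. ∎

**Lemma 3.3.** *There are vectors $b,y\in\mathbb R^3$ with $u(b,y,y)\ne0$ and generalized polynomials $q_1,\dots,q_{10}$ such that*

$$\sum_{j=1}^{10}q_j(a_j\cdot\xi)=(b\cdot\xi)(y\cdot\xi)^2\qquad\text{for all }\xi\in\mathbb R^3.$$

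*Proof. Step 1.* Choose real forms $l_1$ and $l_2$, of degrees $1$ and $2$, that vanish at $c_{11}$ and $c_{12}$, with $l_1\neq0$ and $l_2(b)\ne0$. Here $b$ is the point from Lemma 3.1. Let $\omega$ be a nonzero regular differential on $\Gamma$ with real coefficients. It has no zeros. For $j\le10$ put

$$\lambda_j=\operatorname{Res}_{c_j}\frac{t^3l_1}{v}\,\omega,\qquad\beta_j=\frac{l_2(a_j)}{l_1(a_j)} .$$

These numbers are real, and $\lambda_j\ne0$. Let $F_m$ denote an arbitrary form of degree $m$. The differentials $F_3l_1\omega/v$ and $F_2l_2\omega/v$ have poles only at the centers. The differential $F_1l_2^2\omega/(l_1v)$ can have just one further pole, at $b$, with residue a fixed nonzero multiple of $F_1(b)$. By the residue theorem,

$$\sum_j\lambda_jF_3(a_j)=0,\qquad\sum_j\lambda_j\beta_jF_2(a_j)=0,\qquad\sum_j\lambda_j\beta_j^2a_j=b, \tag{3.2}$$

where $b$ now denotes a suitable nonzero vector representing that point. Since $b$ is not a flex, the Hessian determinant of $u$ does not vanish at $b$. Thus the quadratic form $y\mapsto u(b,y,y)$ is nondegenerate.

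*Step 2.* Let $\mathbf V=\bigoplus_{j\le10}\mathbb R^3/\mathbb Ra_j$, a space of dimension $20$. For $(\dot u,\dot v)\in\Pi$, the equations

$$\nabla u(a_j)\cdot\dot a_j=-\dot u(a_j),\qquad\nabla v(a_j)\cdot\dot a_j=-\dot v(a_j) \tag{3.3}$$

determine an element $(\dot a_j)\in\mathbf V$, by transversality. Let $\mathbf T$ be the image of this linear map. By Lemma 3.1, 2), its kernel is spanned by $(u,v)$ and $(0,u)$. Hence $\dim\mathbf T=14$.

For each $(\dot u,\dot v)\in\Pi$, some derivation $D$ sends the coefficients of $(u,v)$ to those of $(\dot u,\dot v)$. Applying $D$ to $u(a_j)=v(a_j)=0$, we see that $(Da_j)$ solves (3.3). So every element of $\mathbf T$ is represented by $(Da_j)$ for some derivation $D$.

By (3.2), the hyperplane $\sum\lambda_j\nabla u(a_j)\cdot\dot a_j=0$ of $\mathbf V$ contains $\mathbf T$, which has codimension $5$ in it. It also contains all elements $(\beta_jy+La_j)$, where $y\in\mathbb R^3$ and $L$ is a real $3\times3$ matrix. Consequently, the pairs $(y,L)$ with

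$$(\beta_jy+La_j)\in\mathbf T \tag{3.4}$$

form a space of dimension at least $12-5=7$.

*Step 3.* We show that the solutions of (3.4) with $y=0$ form a space of dimension at most $5$. For a form $F$ write $LF(a)=\nabla F(a)\cdot La$. Suppose that $\dot a_j=La_j$ solves (3.3). The cubic $Lu+\dot u$ vanishes at ten points of $\Gamma$, so it is a multiple of $u$. Subtracting a multiple of $(u,v)$ from $(\dot u,\dot v)$, we may assume that $\dot u=-Lu$. Then $L$ belongs to

$$\mathbf L=\{L:\ Lu\in\mathcal H_3\},$$

and $Lv-T(Lu)$ agrees at the centers with an element of $\mathcal H_4$. Let $\mathbf L_{10}\subset\mathbf L$ be the subspace defined by the last condition. Let $\mathbf L_{12}$ be defined by the same condition at all twelve points. By Noether's theorem, $L\in\mathbf L_{12}$ means that

$$Lu\quad\text{and}\quad Lv-T(Lu)-lu-\sigma v\quad\text{are harmonic} \tag{3.5}$$

for some linear form $l$ in $x_1,x_2$ and some number $\sigma$.

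Consider (3.5) at $(u^*,v^*)$, writing $L$ as a linear vector field in $t,z,\bar z$. The first condition excludes exactly the terms $\bar z\partial_z$ and $z\partial_{\bar z}$. In the second polynomial, the coefficients of $z^2\bar z$ and $z\bar z^2$ are then $3/4$ times the coefficients of $z\partial_t$ and $\bar z\partial_t$ in $L$, so these terms are excluded too. The coefficients of $z^3\bar z$, $z\bar z^3$ and $z\bar z$ determine $l$ and $\sigma$. It follows that at $(u,v)$

$$n:=\dim\mathbf L\le7,\qquad\dim\mathbf L_{12}\le5 .$$

The space $\mathcal H_4$ has rank $8$ both on the centers and on the twelve points. So the space $\{Lv-T(Lu):L\in\mathbf L\}+\mathcal H_4$ has rank $8+n-\dim\mathbf L_{12}\ge n+3$ on the twelve points. Its rank on the centers is $8+n-\dim\mathbf L_{10}$. By Lemma 3.1, 1), this is at least $\min(n+3,10)=n+3$. Thus $\dim\mathbf L_{10}\le5$.

*Step 4.* By Steps 2 and 3, the vectors $y$ occurring in (3.4) form a subspace of dimension at least $2$. A nondegenerate quadratic form on $\mathbb R^3$ cannot vanish on a plane, so we can choose a solution $(y,L)$ with $u(b,y,y)\ne0$. There are then a derivation $D$ and real numbers $s_j$ such that $Da_j=\beta_jy+La_j+s_ja_j$. Put

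$$q_j(\tau)=\lambda_j\,\tau\,(D\tau-s_j\tau)^2 .$$

For $\tau=a_j\cdot\xi$ we have $D\tau-s_j\tau=\beta_j(y\cdot\xi)+a_j\cdot\eta$, where $\eta=D\xi+L^{\top}\xi$ does not depend on $j$. Therefore, by (3.2),

$$\sum_jq_j(a_j\cdot\xi)=\sum_j\lambda_j(a_j\cdot\xi)\big(\beta_j(y\cdot\xi)+a_j\cdot\eta\big)^2=(b\cdot\xi)(y\cdot\xi)^2 .\qquad∎$$

**Theorem 3.1.** *Let $d\ge2$, and let $Q\subset\mathbb R^d$ be a compact set with nonempty interior. There are ten centers and a polynomial $P$ of degree at most six such that*

$$G_p(P)=0\ \text{ for every cycle }p\subset\mathbb R^d,\qquad\text{but}\qquad E(P,Q)>0 .$$

*Proof.* Place the centers constructed above in the plane of the first two coordinates of $\mathbb R^d$. Define $X(x)$ by the same formula as before, using the norm of $\mathbb R^d$, and put $P=(b\cdot X)(y\cdot X)^2$. By Lemma 3.3,

$$P=\sum_{j=1}^{10}q_j(\rho_j-\|c_j\|^2),$$

so $G_p(P)=0$ for every cycle, by (a). The measure $\mu\,dx_1dx_2$ of Lemma 3.2, carried by the plane of the centers, annihilates $\mathcal D$. Its value on $P$ is $u(b,y,y)\ne0$. Hence $E(P,K)>0$ for every compact set $K$ containing its support. Finally, apply to the whole construction a similarity that moves this support into $Q$. ∎

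**Remark 3.1.** For these centers, networks from $\mathcal G$ interpolate $P$ exactly on every finite subset of $\mathbb R^d$, although they do not approximate it uniformly on $Q$. Thus neither the space $\mathcal W_0$ in Theorem 2.1 nor the exceptional set in Theorem 2.2 can be removed, in any dimension $d\geq2$.
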